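\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\def\CI{\mathrm{CI}}
\def\SK{\mathrm{SK}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cX{\mathcal{X}}
\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bK{\mathbf{K}}
\def\bL{\mathbf{L}}

\title{A Short Proof of the Mukherjee--Kashyap Bound on the Communication
Complexity of Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m\ge2$ terminals observe the components of a finite-alphabet
i.i.d.\ source, and agree on a secret key (SK) of maximal rate by
deterministic public communication. Mukherjee and Kashyap proved that the
rate of this communication is at least the interactive common information
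rate minus the SK capacity. We prove their theorem, including its form for
a fixed number of transmissions, from one chain-rule expansion and Fano's
inequality. The Csisz\'ar--Narayan and Madiman--Tetali inequalities, on
which the original proof relies, are not needed as inputs. We also give a
short evaluation of the bound for the complete graph pairwise independent
network (PIN) model.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the source model of Csisz\'ar and Narayan \cite{CN04}, terminals with
correlated observations talk in public in order to agree on a secret key
(SK). The largest rate of such a key is the SK capacity, and the least rate
of communication with which it can be reached is the \emph{communication
complexity}. For two terminals and weak secrecy, Tyagi \cite{Tyagi13}
expressed the communication complexity through an interactive version of
Wyner's common information \cite{Wyner75}. Mukherjee and Kashyap
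\cite[Theorem~2]{MK14} extended the lower bound in Tyagi's result to any
number of terminals, for finite-alphabet i.i.d.\ sources and deterministic
communication. The purpose of this paper is to simplify the proof of their
theorem.

The proof in \cite{MK14}, which is retained in the journal version
\cite{MKS16}, combines Fano's inequality with three separately established
facts. These are a decomposition identity \cite[Lemma~3]{MK14}, an
inequality for interactive communication quoted from Csisz\'ar and Narayan
\cite[Lemma~B.1]{CN08}, and a fractional entropy inequality quoted from
Madiman and Tetali \cite[Proposition~II]{MT10}. Related converses are
divided up in a similar way. Narayan's one-shot bound on key length
\cite[Theorem~7]{TW} calls on two lemmas of \cite{CN08}. Chan, Mukherjee,
Kashyap and Zhou \cite[Section~VI]{CMKZ18} first develop the properties of
a fractional partition information, and then obtain single-letter bounds,
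in terms of Wyner common information, for a more general model.

We replace all three facts by one computation. List the transmissions,
then the common randomness, then the observations of the terminals, and
expand the formula for the SK capacity along this list. Every entry other
than the common randomness can be computed by a single terminal from its
own observation and the earlier entries, and this makes its term
non-negative. The term of the common randomness is, asymptotically, its
entropy given the communication. Both halves of the theorem can be read
off from this sum.

The ingredients have a history. The converse in \cite{CN04} expands the
entropy of the source along such a list, in order to construct a point of
the omniscience rate region. Our sign check is the elementary step behind
Shearer-type inequalities \cite{MT10} and \cite[Lemma~B.1]{CN08}. It can
also be seen as the monotonicity of a potential under one public message,
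as in Gohari and Anantharam \cite{GA10} or the data processing inequality
in \cite[Lemma~6.1]{CMKZ18}. The idea that a maximal-rate key and its
communication form a common information is Tyagi's. What we add is the
observation that a single expansion, examined term by term, gives
everything that the theorem needs.

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:pin} treats the complete graph
pairwise independent network (PIN) model, the application considered in
\cite{MK14}. Section~\ref{sec:conc} notes some variants covered by the same
argument.

\section{Preliminaries}\label{sec:prelim}

The definitions are those of \cite{MK14}. Let $\cM=\{1,\ldots,m\}$ with
$m\ge2$, and let $X_\cM=(X_1,\ldots,X_m)$ take values in a finite set
$\cX$. Terminal $i$ sees the component $X_i^n$ of $n$ i.i.d.\ copies of
$X_\cM$. For $A\subseteq\cM$, we write $X_A^n=(X_i^n:i\in A)$. Logarithms
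are to base $2$.

An \emph{$r$-interactive communication} is a tuple $\bF=(F_1,\ldots,F_r)$
in which $F_j$ is a function of $(X_i^n,F_1,\ldots,F_{j-1})$, where $i$ is
the terminal that sends it. Its rate is $\frac1n\log|\cF|$, where $\cF$ is
the support of $\bF$. The symbols $\bF,\bJ,\bK,\bL$ stand for sequences
indexed by $n$, and limits are taken as $n\to\infty$ unless stated
otherwise.

\begin{definition}\label{def:CR}
A function $\bJ$ of $X_\cM^n$ is a \emph{common randomness (CR)} obtained
from $\bF$ if there are estimates $J_i=J_i(X_i^n,\bF)$ whose error
probability $p_n=\Pr\{J_i\ne\bJ\text{ for some }i\in\cM\}$ tends to $0$.
A CR $\bK$ is an \emph{SK} if, in addition, $I(\bK;\bF)\to0$.
\end{definition}

Let $\cB$ be the family of non-empty proper subsets of $\cM$. A
\emph{fractional partition} is a vector $(\lambda_B:B\in\cB)$ of
non-negative weights with
\begin{equation}
\sum_{B\ni i}\lambda_B=1\qquad\text{for every }i\in\cM. \label{eq:frac}
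\end{equation}
Summing over $i$ gives $\sum_B|B|\lambda_B=m$, so that
$\sum_B\lambda_B\le m$. Fix any fractional partition $\lambda^*$ that
maximizes $\sum_B\lambda_BH(X_B|X_{B^c})$, and set
\begin{align}
\bI(X_\cM)&=H(X_\cM)-\sum_{B\in\cB}\lambda_B^*H(X_B|X_{B^c}),
\label{eq:I}\\
\bI(X_\cM^n|\bL)&=H(X_\cM^n|\bL)
-\sum_{B\in\cB}\lambda_B^*H(X_\cM^n|X_{B^c}^n,\bL). \label{eq:cond}
\end{align}
The last entropy in \eqref{eq:cond} equals $H(X_B^n|X_{B^c}^n,\bL)$, which
is how it is written in \cite{MK14}. For constant $\bL$, \eqref{eq:cond}
equals $n\bI(X_\cM)$. The number $\bI(X_\cM)$ is the SK capacity
\cite{CN04}, but Section~\ref{sec:main} uses only the formula
\eqref{eq:I}.

\begin{definition}\label{def:CI}
An \emph{$r$-interactive common information ($\CI^r$)} is a pair
$(\bJ,\bF)$, where $\bJ$ is a CR obtained from the $r$-interactive
communication $\bF$, such that $\frac1n\bI(X_\cM^n|\bJ,\bF)\to0$. The
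infimum of $\limsup\frac1nH(\bJ,\bF)$ over these pairs is denoted by
$\CI^r(X_\cM)$.
\end{definition}

\begin{definition}\label{def:rates}
A rate $R\ge0$ is \emph{achievable for $\CI^r$} if, for each $\epsilon>0$,
some $\CI^r$ $(\bJ,\bF)$ has $\frac1n\log|\cF|\le R+\epsilon$ for all large
$n$. It is \emph{achievable for maximal-rate SK} with $r$ transmissions if,
for each $\epsilon>0$, some SK $\bK$ obtained from an $r$-interactive $\bF$
satisfies, for all large $n$,
\begin{equation}
\tfrac1n\log|\cF|\le R+\epsilon,\qquad
\tfrac1nH(\bK)\ge\bI(X_\cM)-\epsilon. \label{eq:ach}
\end{equation}
The infima of these two sets of rates are $R_\CI^r$ and $R_\SK^r$,
respectively.
\end{definition}

Since a transmission may be constant, $R_\SK^r$, $R_\CI^r$ and
$\CI^r(X_\cM)$ do not increase with $r$. Their limits as $r\to\infty$ are
written $R_\SK$, $R_\CI$ and $\CI(X_\cM)$. The first of these is the
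communication complexity.

\section{Lower Bound on $R_\SK$}\label{sec:main}

We now prove the main theorem of \cite{MK14}.

\begin{theorem}[Mukherjee and Kashyap]\label{th:main}
In the model of Section~\ref{sec:prelim}, for every $r\ge m$,
\[
R_\SK^r\ge R_\CI^r\ge\CI^r(X_\cM)-\bI(X_\cM).
\]
Consequently, $R_\SK\ge R_\CI\ge\CI(X_\cM)-\bI(X_\cM)$.
\end{theorem}

One lemma suffices. For two terminals, its upper bound is inequality (16)
of \cite{Tyagi13}.

\begin{lemma}\label{lem:main}
If $\bJ$ is a CR obtained from an $r$-interactive communication $\bF$, then
\begin{equation}
0\le\bI(X_\cM^n|\bJ,\bF)\le n\bI(X_\cM)-H(\bJ|\bF)+o(n). \label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Consider the list
\[
(W_1,\ldots,W_t)=(F_1,\ldots,F_r,\ \bJ,\ X_1^n,\ldots,X_m^n).
\]
Write $W^j=(W_1,\ldots,W_j)$, with $W^0$ constant, and put
\[
d_j=H(W_j|W^{j-1})-\sum_{B\in\cB}\lambda_B^*H(W_j|X_{B^c}^n,W^{j-1}).
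\]
Since $W^t$ and $X_\cM^n$ determine each other, we may replace $X_\cM^n$ by
$W^t$ in each entropy in \eqref{eq:cond}. The chain rule then gives
\begin{equation}
\bI(X_\cM^n|W^k)=\sum_{j>k}d_j,\qquad 0\le k\le t. \label{eq:sum}
\end{equation}

If $j\ne r+1$, then $W_j$ is a function of $(X_i^n,W^{j-1})$ for some
terminal $i$. In the sum defining $d_j$, the entropies with $i\notin B$
therefore vanish. Each of the others is at most $H(W_j|W^{j-1})$, and their
weights add up to $1$ by \eqref{eq:frac}. Hence $d_j\ge0$.\footnote{If the
sender of $F_j$ is allowed to depend on the earlier transmissions, apply
this argument conditionally on each value of $W^{j-1}$.}
Taking $k=r+1$ and $k=0$ in \eqref{eq:sum}, we obtain
\[
0\le\bI(X_\cM^n|\bJ,\bF)\le n\bI(X_\cM)-d_{r+1}.
\]

Finally, $\bJ$ takes at most $|\cX|^n$ values, and each $B^c$ contains a
terminal, whose estimate of $\bJ$ is wrong with probability at most $p_n$.
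By Fano's inequality, $H(\bJ|X_{B^c}^n,\bF)\le1+np_n\log|\cX|$. Thus
\begin{equation}
d_{r+1}\ge H(\bJ|\bF)-m(1+np_n\log|\cX|), \label{eq:fano}
\end{equation}
and \eqref{eq:key} follows because $p_n\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]

\textit{Part~I: $R_\CI^r\ge\CI^r(X_\cM)-\bI(X_\cM)$.}
Let $R$ be achievable for $\CI^r$, let $\epsilon>0$, and take a $\CI^r$
$(\bJ,\bF)$ as in Definition~\ref{def:rates}. Comparing the two ends of
\eqref{eq:key}, we have for large $n$
\begin{align*}
H(\bJ,\bF)&\le\log|\cF|+H(\bJ|\bF)\\
&\le n(R+\epsilon)+n\bI(X_\cM)+o(n).
\end{align*}
So $\CI^r(X_\cM)\le R+\epsilon+\bI(X_\cM)$. Take the infimum over
$\epsilon$ and $R$.

\textit{Part~II: $R_\SK^r\ge R_\CI^r$.}
Let $R$ be achievable for maximal-rate SK with $r$ transmissions. Letting
$\epsilon$ tend to $0$ slowly with $n$ in
Definition~\ref{def:rates},\footnote{This step is implicit in \cite{MK14}.
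For each $k\ge1$, take the pair $(\bK,\bF)$ given for $\epsilon=1/k$.
Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, the $k$th pair satisfies
\eqref{eq:ach}, $p_n\le1/k$ and $I(\bK;\bF)\le1/k$. Use the $k$th pair when
$n_k\le n<n_{k+1}$.}
we get an SK $\bK$, obtained from an $r$-interactive $\bF$, with
$\limsup\frac1n\log|\cF|\le R$ and
\[
H(\bK|\bF)=H(\bK)-I(\bK;\bF)\ge n\bI(X_\cM)-o(n).
\]
Now \eqref{eq:key} gives $0\le\bI(X_\cM^n|\bK,\bF)\le o(n)$. So $(\bK,\bF)$
is a $\CI^r$, and $R\ge R_\CI^r$. Take the infimum over $R$.

The last assertion of the theorem follows by letting $r\to\infty$.
\end{IEEEproof}

The expansion also shows that the bounds are non-negative. Indeed,
$d_j\le H(W_j|W^{j-1})$ for every $j$, and summing over $j\le r+1$ gives
$n\bI(X_\cM)-\bI(X_\cM^n|\bJ,\bF)\le H(\bJ,\bF)$. Applied to a $\CI^r$,
this yields $\CI^r(X_\cM)\ge\bI(X_\cM)$.

\section{The Communication Complexity of the Complete Graph PIN Model}
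\label{sec:pin}

In the complete graph PIN model \cite{NN10}, every pair of terminals shares
a uniform bit, these $\binom m2$ bits are independent, and $X_i$ consists
of the $m-1$ bits held by terminal $i$. For communication and keys that are
linear over $\mathbb{F}_2$, the communication complexity was found in
\cite[Theorem~6]{MK14} by a computation with matrix ranks. Linearity was
later removed in \cite[Theorem~4]{MK15}; see \cite{CMKZ18} for more general
sources. We give a direct derivation. It rests on the familiar fact that
the mutual information of two variables is at least the entropy of any
common function of them.

For the upper bound, we quote the omniscience protocol from the proof of
\cite[Theorem~1]{CN04}. It reaches the SK capacity with one transmission
per terminal, and shows that for every source and every $r\ge m$,
\begin{equation}
R_\SK^r\le H(X_\cM)-\bI(X_\cM). \label{eq:omni}
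\end{equation}

\begin{theorem}\label{th:pin}
For the complete graph PIN model on $m\ge2$ terminals, with deterministic
communication and $r\ge m$,
\[
R_\SK^r=R_\SK=m(m-2)/2.
\]
\end{theorem}

\begin{IEEEproof}
For $B\in\cB$, we have $H(X_B|X_{B^c})=\binom{|B|}2\le|B|(m-2)/2$, with
equality exactly when $|B|=m-1$. The only fractional partition supported
on the sets of that size gives each of them weight $1/(m-1)$. Since
$\sum_B|B|\lambda_B=m$ always holds, this fractional partition is
$\lambda^*$, and
\[
H(X_\cM)-\bI(X_\cM)=m(m-2)/2.
\]

Let $Y_i$ consist of the bits, over all $n$ copies, that terminal $i$
shares with terminals $1,\ldots,i-1$. It is a function of $X_i^n$ and also
of $(X_1^n,\ldots,X_{i-1}^n)$, and $Y_2,\ldots,Y_m$ together determine
$X_\cM^n$. Hence, for any $\bL$, \eqref{eq:cond} gives
\begin{align*}
(m-1)\,\bI(X_\cM^n|\bL)
&=\sum_{i=1}^mH(X_i^n|\bL)-H(X_\cM^n|\bL)\\
&=\sum_{i=2}^mI(X_i^n;X_1^n,\ldots,X_{i-1}^n|\bL)\\
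&\ge\sum_{i=2}^mH(Y_i|\bL)\ \ge\ H(X_\cM^n|\bL).
\end{align*}
If $\bL$ is a $\CI^r$, the left side is $o(n)$, so that
$H(\bL)\ge nH(X_\cM)-o(n)$. Thus $\CI^r(X_\cM)\ge H(X_\cM)$, and
Theorem~\ref{th:main} shows that \eqref{eq:omni} is an equality.
\end{IEEEproof}

The lower bound applies in particular to linear protocols. Those attain
the rate in \eqref{eq:omni} with $m$ transmissions in any PIN model (see
the proof of \cite[Theorem~1]{NN10}, and \cite[Section~IV]{MK14}), so
\cite[Theorem~6]{MK14} follows as well.

\section{Concluding Remarks}\label{sec:conc}

The proof in Section~\ref{sec:main} covers three variants of
Theorem~\ref{th:main}. First, secrecy enters only through
$I(\bK;\bF)=o(n)$, so weak secrecy is enough. Second, the error term in
\eqref{eq:fano} does not depend on $\lambda^*$. The lemma and the theorem
therefore remain true when \eqref{eq:cond} is maximized over a set of
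optimal fractional partitions, as is done in \cite{MK15} and \cite{MKS16}.
Third, at each block length the proof uses one of the given protocols
without altering it. It thus applies when all communication, CRs and keys
are required to be linear.

We have simplified the proof of the bound, and make no claim to improve
the bound itself. For a source on which it is not tight, see
\cite[Example~IV.1]{MCKZ16}.

\end{document}
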